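# On optimal summary statistics for genetic data prediction in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Polygenic scores are usually built from the summary statistics of genome-wide association studies (GWAS) and from block-wise linkage disequilibrium (LD) matrices. They can be much less accurate than scores trained on individual-level data. This paper asks what a study should publish, and what is lost whatever it publishes. We work in the proportional regime, with general effect distributions and with bounded genotypes that have arbitrary dependence inside small independent LD blocks. For blocks of bounded size, a release is called summary-level if it discloses a vanishing fraction of the information in the genotype matrix; its length and form are unrestricted. We prove that one vector of leave-one-chromosome-out mixed-model z-scores is asymptotically sufficient among all such releases, simultaneously for all side information that downstream analysts may hold. For bounded blocks or Gaussian effects, and without side information, a block-wise estimator using these z-scores and population LD attains the best accuracy possible with individual-level data. With side information a loss remains, and we compute it exactly. The training data also hold an explicit amount of information about the genetic effects that no summary-level release can convey. The proof shows that conveying it would disclose a positive fraction of the information in the participants' genotypes.

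## 1 Introduction

Most users of a genome-wide association study (GWAS) never see its genotypes. The study publishes one association statistic per variant, and other groups turn these numbers into predictors of complex traits. Widely used methods combine the statistics with a block-wise description of linkage disequilibrium (LD) (Vilhjálmsson et al., 2015; Ge et al., 2019). Analysts often add information that the original study did not have, such as functional annotations (Hu et al., 2017), correlated traits, or a cohort of their own.

This workflow has a statistical cost. Zhao et al. (2022) showed that block-wise and reference panel-based ridge estimators can fall well short of whole-genome ridge regression, even when the LD matrix is exactly block-diagonal. They suggested that part of the difference reflects the restriction to summary-level data. Su et al. (2024) obtained exact risks for further reference panel-based estimators, and Li et al. (2022) found minimax rates under sparsity. These analyses all take the published statistic to be $X^Ty$.

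A study is free to publish something else. Many biobanks report mixed-model statistics, in which each variant is tested against the residual of a polygenic fit that omits its chromosome (Yang et al., 2014; Loh et al., 2015; Mbatchou et al., 2021). These were developed to control confounding and to improve testing power. A study could also publish in-sample LD blocks, many fitted scores, or posterior samples. The purpose of this paper is to compare all such choices at once. We consider two questions.

- The first concerns the release. Is there a single summary that is best for every analyst, although the study does not know what side information they hold?
- The second concerns its cost. How much of the individual-level information is out of reach of every summary?

We obtain two main findings. First, mixed-model z-scores are such a summary. Once they are published, no further summary-level release changes any analyst's posterior distribution by more than $o(n)$ nats, where $n$ is the sample size. To this accuracy, the posterior is given by the usual Gaussian likelihood for summary statistics, with population LD and a larger effective sample size $n/\tau_*$. Second, the information that cannot be released is
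$$
\frac n2\Big\{\frac{\sigma^2}{\tau_*}-1-\log\frac{\sigma^2}{\tau_*}\Big\}+o(n),
$$
where $\sigma^2$ is the noise variance.

This expression is familiar in another role. It is one of the two terms in the replica formula for the mutual information of a random linear model (Tanaka, 2002). That formula was proved for Gaussian designs by Reeves and Pfister (2019) and Barbier et al. (2020), and it extends to designs with independent entries (Korada and Montanari, 2011; Barbier et al., 2019). In multiuser detection, the term is the loss from treating each coordinate separately (Müller and Gerstacker, 2004; Guo and Verdú, 2005). We show that no joint summary avoids this loss unless it discloses the design. Quadratic memory barriers for regression are known in streaming models (Dagan et al., 2019; Sharan et al., 2019), but those results do not identify a sufficient statistic or sharp constants. Our argument needs neither Gaussian genotypes nor rotational symmetry. It also gives a self-contained proof of the replica formula for block-dependent genotypes.

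Section 2 sets out the model and the statistics. Section 3 gives their sampling distribution, Section 4 establishes optimality, and Section 5 treats prediction. Section 6 evaluates the formulas, and Section 7 discusses limitations. Proofs are in the supplementary material.

## 2 Summary-level releases and mixed-model statistics

### 2.1 Model setups

There are three sources of data on the same $p$ variants.

- Training GWAS: $(X,y)$, with $X=[X_1,\ldots,X_K]\in\mathbb R^{n\times p}$ divided into $K$ LD blocks.
- Release: $M$, any possibly randomized function of $(X,y)$.
- Side information: $S$, any random element that is conditionally independent of $(X,y,M)$ given the effects $\beta$.

The trait follows the additive model
$$
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}
$$
where $X$, $\beta$ and $\varepsilon$ are independent and $\sigma^2>0$ is fixed. Below, $c$ and $C$ are positive constants that do not depend on $n$.

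**Condition 1.**

(a) The rows of $X$ are i.i.d. with mean zero, and $|X_{ij}|\le C$.

(b) The blocks of a row are independent. Block $l$ has size $p_l$ and covariance $\Sigma_l$, with eigenvalues in $[c,C]$. We write $\Sigma=\mathrm{Diag}(\Sigma_1,\ldots,\Sigma_K)$.

(c) As $n\to\infty$, $p/n\to\omega\in(0,\infty)$ and $b:=\max_lp_l=o(n^{1/3})$.

The distribution within a block is otherwise arbitrary. It may be discrete, as for genotypes formed from haplotypes, and need not be a linear transform of independent variables. Part (c) describes a genome with many small blocks, whereas Zhao et al. (2022) consider a fixed number of large ones.

**Condition 2.** The blocks $\beta_1,\ldots,\beta_K$ are independent, and $p\,\mathrm E\|\beta\|_4^4\le C$.

This covers Gaussian effects, point-normal effects with a fixed proportion of causal variants, and distributions that vary along the genome. We measure error by
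$$
R(\hat\beta)=\mathrm E(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta),
$$
and write $R^*(W)$ for its minimum over all functions of an observation $W$. When $\mathrm E\beta^T\Sigma\beta\to h^2=1-\sigma^2$, the out-of-sample accuracy is $A^2=h^2-R$.

Summary statistic methods commonly rely on the working model of Zhu and Stephens (2017). For an effective sample size $\lambda$, it is the observation
$$
\zeta_\lambda\mid\beta\ \sim\ N(\sqrt\lambda\,\Sigma\beta,\ \Sigma).\tag{2}
$$
Let $I(\cdot\,;\cdot)$ denote mutual information in nats, and put $\ell(x)=(x-1-\log x)/2$.

**Condition 3.** The limit $\mathcal I(\tau)=\lim n^{-1}I(\beta;\zeta_{n/\tau})$ exists for every $\tau>0$, and
$$
\Phi(\tau)=\mathcal I(\tau)+\ell(\sigma^2/\tau)\tag{3}
$$
has a unique minimizer $\tau_*$.

Condition 3 involves only the working model, which separates over blocks. The limit always exists along a subsequence. Uniqueness holds for all but countably many $\sigma^2$, because two minimizers produce a kink in the concave function $\sigma^2\mapsto\min_\tau\Phi(\tau)+\frac12\log\sigma^2$.

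**Definition.** A release $M$ is *summary-level* if
$$
I(X;M)=o(np/b^2).\tag{4}
$$

For bounded blocks, (4) asks only that the disclosure per participant and per variant tend to zero. With three-valued genotypes it admits all of the following:

- any file of $o(np)$ bits, including all in-sample LD blocks;
- the complete records of $o(n)$ participants;
- any $\epsilon$-differentially private release with $\epsilon=o(p)$, of any length, since group privacy gives $I(X;M)\le n\epsilon$.

### 2.2 Association statistics

For each block, let $r^{(l)}\in\mathbb R^n$ be a residual computed from $y$ and the genotypes $X_{-l}$ outside block $l$. The z-scores of that block are
$$
z_l=X_l^Tr^{(l)}/\|r^{(l)}\|.\tag{5}
$$
A zero residual is replaced by a fixed unit vector. The entries of $z=(z_1,\ldots,z_K)$ are rounded to multiples of $1/n$. Thus $z$ has entropy $O(p\log n)$, and $(z,M)$ is summary-level whenever $M$ is.

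Group the blocks into segments of $o(p)$ variants each, which we call chromosomes. Let $X_{-c}$ omit the chromosome containing block $l$. We consider three residuals.

**i) Marginal statistics.** Take $r^{(l)}=y$.

**ii) Linear mixed-model statistics.** Take the ridge residual
$$
r^{(l)}=\Big(I_n+\frac{h^2}{p\sigma^2}X_{-c}X_{-c}^T\Big)^{-1}y.
$$

**iii) Bayesian mixed-model statistics.** Take
$$
r^{(l)}=y-X_{-c}\,\mathrm E(\beta_{-c}\mid X_{-c},y).
$$
This is an idealized form of the statistic of Loh et al. (2015).

We call residuals *efficient* if
$$
\max_l\mathrm E\|r^{(l)}-\mathrm E(\varepsilon\mid X,y)\|^2=o(n).
$$
We will see that iii) is efficient, and that ii) is efficient for i.i.d. Gaussian effects.

## 3 Sampling distribution of mixed-model statistics

We first show that each block of z-scores approximately follows the working model. The residual may come from a nonlinear or discontinuous procedure, provided that the following holds.

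**Condition 4.** There is a random vector $r$ with $\max_l\mathrm E\|r^{(l)}-r\|^2=o(n)$ and $\mathrm E\|r\|_4^4\le Cn$. Moreover, $\|r\|^2/n\to\alpha>0$ and $r^T\varepsilon/n\to\alpha'>0$ in probability.

**Theorem 1.** *Assume Conditions 1, 2 and 4, and let $\tau=\sigma^4\alpha/\alpha'^2$. There are standard normal vectors $g_l$, each independent of $(\beta,S)$, such that*
$$
\sum_{l=1}^K\mathrm E\big\|z_l-\sqrt{n/\tau}\,\Sigma_l\beta_l-\Sigma_l^{1/2}g_l\big\|^2=o(p).
$$

The effective sample size $n/\tau$ equals $n/\sigma^2$ times the squared correlation between the residual and the true noise. Marginal statistics for a standardized trait have $\tau=1$, because all other blocks act as noise. A polygenic fit removes part of that noise. For Gaussian designs, a related leave-one-out statistic appears in Celentano et al. (2023).

Theorem 1 concerns one block at a time and does not assert that the $g_l$ are mutually independent. The next section deals with the joint posterior.

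## 4 The optimal summary-level release

An analyst who treats $z$ as a draw from (2), with $\lambda=n/\tau_*$, obtains the working posterior
$$
Q(d\beta\mid z,S)\ \propto\ P(d\beta\mid S)\exp\Big\{\sqrt{n/\tau_*}\,z^T\beta-\frac{n}{2\tau_*}\beta^T\Sigma\beta\Big\}.\tag{6}
$$
Our main result compares (6) with the exact posterior of an analyst who also receives an arbitrary summary-level release.

**Theorem 2.** *Assume Conditions 1–3. The residuals in iii) are efficient, and all efficient residuals satisfy Condition 4 with $\tau=\tau_*$. Let $z$ be formed from efficient residuals, and let $M$ be any summary-level release.*

*(a) Uniformly over all side information $S$,*
$$
\mathrm E\,\mathrm{KL}\big\{P(\beta\in\cdot\mid z,M,S)\,\big\|\,Q(\cdot\mid z,S)\big\}=o(n).
$$

*(b) The z-scores carry as much information as any summary-level release:*
$$
I(\beta;M)\le I(\beta;z,M)=I(\beta;z)+o(n)=n\,\mathcal I(\tau_*)+o(n).
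$$

*(c) The individual-level data satisfy*
$$
I(\beta;X,y)=n\,\mathcal I(\tau_*)+n\,\ell(\sigma^2/\tau_*)+o(n).
$$

Part (a) answers the first question, since $z$ does not depend on $S$ and $Q$ does not depend on $M$. Parts (b) and (c) answer the second. The first term of (3) is the information that can be published, and the second is the information that cannot.

For bounded blocks, the order in (4) is sharp. Three-valued genotypes have entropy at most $np\log3$, and the release $M=(X,y)$ violates (b) whenever $\tau_*>\sigma^2$. Conversely, a release that adds $\eta n$ nats about $\beta$ to the z-scores must disclose at least $c_\eta np$ nats about $X$ for large $n$.

The reason for the barrier is as follows. Two posterior draws of $\beta$ both fit the training data. Their difference is therefore a direction in which the participants' genotypes vary less than those of the population. With $k+1$ draws there are $k$ nearly orthogonal directions of this kind. Together they reveal about $nk\,\ell(\sigma^2/\tau_*)$ nats about $X$, as long as $k=o(p/b^2)$. A summary-level release accounts for a vanishing share of this amount. Each draw must therefore still depend on the data by $n\,\ell(\sigma^2/\tau_*)$ nats after the release is known. The use of many nearly orthogonal draws is in the spirit of Subag (2018), who used them to study spin glass free energies.

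## 5 Prediction with side information

We now translate Theorem 2 into prediction accuracy. Let $\hat\beta_Q$ be the mean of (6), and write $\Psi_S(\tau)=R^*(\zeta_{n/\tau},S)$.

Call $S=(S_1,\ldots,S_K)$ *block-wise* if the pairs $(\beta_l,S_l)$ are independent. Examples are variant annotations and external statistics following (2). In that case $\hat\beta_Q$ is computed one LD block at a time.

**Theorem 3.** *Let the assumptions and notation be those of Theorem 2.*

*(a) There is $\lambda=o(n)$ such that, for every $S$ and an independent draw $\zeta_\lambda$ from (2),*
$$
R^*(z,S,\zeta_\lambda)\le R^*(z,M,S)+o(1).
$$

*(b) Suppose that $b$ is bounded and $S$ is block-wise, or that the law of $\beta$ given $S$ is log-concave. Then*
$$
R(\hat\beta_Q)=R^*(z,M,S)+o(1).
$$
*For block-wise $S$, both sides equal $\Psi_S(\tau_*)+o(1)$.*

*(c) Let $S$ be block-wise and satisfy either assumption in (b). Suppose that Condition 3 also holds with $I(\beta;\zeta_{n/\tau}\mid S)$ in place of $I(\beta;\zeta_{n/\tau})$, with minimizer $\tau_S$. Then*
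$$
R^*(X,y,S)=\Psi_S(\tau_S)+o(1)=\tau_S-\sigma^2+o(1).
$$

Part (a) says that any further summary-level release is worth no more than an extra study of vanishing relative size. The log-concave case of (b) includes Gaussian effects with an analyst who holds an independent individual-level cohort.

Without side information, $\tau_S=\tau_*$. The block-wise estimator $\hat\beta_Q$ then attains the best individual-level accuracy $A_*^2=1-\tau_*$, and the effective sample size is $n/(1-A_*^2)$. With block-wise side information, the exact price of summary-level access is
$$
\Psi_S(\tau_*)-\Psi_S(\tau_S).\tag{7}
$$
It arises because the study cannot use $S$ to improve its residuals.

Ridge estimators give an explicit special case, for which Gaussian effects are not required.

**Corollary 1.** *Assume Condition 1. Suppose that $\Sigma$ has unit diagonal and limiting spectral distribution $H$. Let the coordinates of $\sqrt p\,\beta$ be independent, with mean zero, variance $h^2=1-\sigma^2$ and bounded fourth moments. Let $\tau_R$ be the positive root of*
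$$
\tau=\sigma^2+\int\frac{h^2t\,\omega\tau}{h^2t+\omega\tau}\,dH(t).\tag{8}
$$
*For the linear mixed-model statistics ii), define*
$$
\hat\beta_l=\sqrt{\tau_R/n}\,\big(\Sigma_l+\omega\tau_Rh^{-2}I_{p_l}\big)^{-1}z_l.
$$
*Then $R(\hat\beta)\to\tau_R-\sigma^2$, which is also the limiting risk of optimally tuned whole-genome ridge regression.*

Thus, for small blocks, the gap between block-wise and whole-genome ridge regression found by Zhao et al. (2022) closes once mixed-model statistics replace marginal ones.

## 6 Numerical illustration

Table 1 evaluates the limiting formulas for $\Sigma=I_p$ and Gaussian effects; it is not a simulation. The side information is an independent draw $\zeta_n$, so that
$$
\Psi_S(\tau)\to\{h^{-2}+(1+1/\tau)/\omega\}^{-1}.
$$
For marginal statistics we use the same linear estimator with $\tau=1$.

**Table 1.** Limiting accuracy $A^2$ from marginal statistics / mixed-model statistics / individual-level data. The last column is $\ell(\sigma^2/\tau_*)/\Phi(\tau_*)$.

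| $h^2$ | $n/p$ | Without side information | With side information | Share of information not releasable |
|---|---|---|---|---|
| 0.5 | 1 | 0.167 / 0.191 / 0.191 | 0.250 / 0.264 / 0.271 | 17% |
| 0.8 | 1 | 0.356 / 0.488 / 0.488 | 0.492 / 0.562 / 0.586 | 26% |
| 0.8 | 2 | 0.492 / 0.660 / 0.660 | 0.610 / 0.690 / 0.699 | 12% |

In these examples, changing the published statistic removes most of the loss even when side information is present. By Theorem 3, no summary-level release removes any of the rest.

## 7 Discussion

The cost of summary-level data has two parts. One comes from publishing marginal statistics and is removed by publishing efficient mixed-model statistics. The other, given by (7), can be reduced only by disclosing genotypes on a large scale.

The results have several limitations. We assume unrelated participants, independent small blocks, Gaussian noise, and known population LD and effect distribution. The omitted segment must be a vanishing fraction of the genome, which real chromosomes only approximate. For non-Gaussian effects, efficient residuals may be hard to compute, although Theorem 1 applies to any substitute satisfying Condition 4. We do not claim that the factor $b^{-2}$ in (4) is sharp for growing blocks. Finally, (4) is a deliberately weak requirement and is not a privacy guarantee, since aggregate statistics can reveal study membership (Homer et al., 2008).

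It would be useful to extend the theory to binary traits and related individuals. Another question is how quickly (7) decreases when a fixed fraction of the genotype information may be disclosed.

---

# Supplementary material: Proofs

Put $\theta_l=\Sigma_l^{1/2}\beta_l$, and replace $X_l$ by $X_l\Sigma_l^{-1/2}$ and $z_l$ by $\Sigma_l^{-1/2}z_l$. The rows of $X$ are then isotropic, and their $l$th blocks have norm at most $C\sqrt{p_l}$. The loss becomes $\|\hat\theta-\theta\|^2$, and (2) becomes $\zeta_\lambda=\sqrt\lambda\,\theta+g$.

Let $\pi=\otimes_l\pi_l$ be the law of $\theta$, and let $\mu_l=\mathrm E\|\theta_l\|^4$. Condition 2 and the Cauchy–Schwarz inequality give
$$
\sum_l\frac{\mu_l}{p_l}\le\frac Cp,\qquad \sum_l\mu_l\le\frac{Cb}p,\qquad \sum_{l\in\mathcal B}\sqrt{\mu_l}\le C\Big(\sum_{l\in\mathcal B}\frac{p_l}p\Big)^{1/2}\tag{S1}
$$
for every set $\mathcal B$ of blocks. In particular $\mathrm E\|\theta\|^4\le C$. For an independent row $x$, we also have $\mathrm E(x^T\theta)^4\le3\mathrm E\|\theta\|^4+C\sum_lp_l\mu_l\le C$.

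We use two known facts about a random vector $\xi$ with finite fourth moment. In both, the Gaussian noise is independent of $\xi$ and of the conditioning information $\mathcal H$.

**(G1)** (Guo et al., 2005; Payaró and Palomar, 2009.) Let $\Gamma_t=\mathrm{Cov}(\xi\mid\mathcal H,\sqrt t\,\xi+g)$ and $e(t)=\mathrm E\,\mathrm{tr}\,\Gamma_t$. Then
$$
I(\xi;\sqrt t\,\xi+g\mid\mathcal H)=\frac12\int_0^te(s)\,ds,\qquad e'(t)=-\mathrm E\,\mathrm{tr}\,\Gamma_t^2.
$$

**(G2)** (Kailath, 1969; Venkat and Weissman, 2012.) Let $Y_t=t\xi+B_t$ for a Brownian motion $B$, and let $\hat\xi_t=\mathrm E(\xi\mid\mathcal H,Y_{[0,t]})$. Then
$$
\log\frac{dP(Y_{[0,\delta]}\mid\xi,\mathcal H)}{dP(Y_{[0,\delta]}\mid\mathcal H)}=\int_0^\delta(\xi-\hat\xi_t)^TdB_t+\frac12\int_0^\delta\|\xi-\hat\xi_t\|^2dt.
$$

The Efron–Stein, Pinsker and Donsker–Varadhan inequalities and Gaussian concentration are used in their standard forms (Boucheron et al., 2013).

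## S.1 Theorem 1 (sampling distribution)

Rounding changes $z$ by $O(\sqrt p/n)$ and can be ignored. Fix $l$, let $x_i$ be the rows of $X_l$, and let $\nu$ be their law. Put $a=r^{(l)}/\|r^{(l)}\|$, so that $z_l=\sum_ia_ix_i$. All limits in this section are uniform in $l$.

By Condition 4, $\|a-r/\sqrt{n\alpha}\|\to0$ in probability. Let $J=\{i:|a_i|>n^{-1/2}\log n\}$. The fourth moment bound on $r$, together with $\|a\|=1$, gives
$$
\mathrm E\sum_{i\in J}a_i^2\to0,\qquad \frac{a^T\varepsilon}{\sqrt n}\to\frac{\sigma^2}{\sqrt\tau}\ \text{ in }L^4.\tag{S2}
$$

Let $\mathcal G$ be generated by $(X_{-l},\theta,y,S)$. Both $a$ and $w=\varepsilon+X_l\theta_l$ are $\mathcal G$-measurable. Given $\mathcal G$, the $x_i$ are independent, with densities relative to $\nu$ given by
$$
L_i(x)\propto\exp\big[\{w_i\,x^T\theta_l-(x^T\theta_l)^2/2\}/\sigma^2\big].
$$
Let $t_i$ be the total variation distance between this conditional law and $\nu$. Pinsker's inequality and the Gaussian channel capacity bound give
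$$
\mathrm E(t_i^2\mid\theta)\le\|\theta_l\|^2/(4\sigma^2).\tag{S3}
$$

**Step 1: the conditional mean.** Let $\varrho$ be the supremum of $|x^T\theta_l|$ on the support of $\nu$. Then $\|\theta_l\|\le\varrho\le C\sqrt{p_l}\|\theta_l\|$. We claim that
$$
\mathrm E\big\{\|\mathrm E(x_i\mid\mathcal G)-\varepsilon_i\theta_l/\sigma^2\|^2\,\big|\,\theta\big\}\le Cp_l^2\|\theta_l\|^4.\tag{S4}
$$

Suppose that $\varrho\le1$. By Jensen's inequality, the normalizing constant of $L_i$ is at least $e^{-1/(2\sigma^2)}$. A Taylor expansion gives
$$
|L_i(x)-1-w_ix^T\theta_l/\sigma^2|\le Ce^{C|w_i|}\{(x^T\theta_l)^2+\|\theta_l\|^2\}.
$$
Multiplying the remainder by $x$ and integrating against $\nu$ yields
$$
\|\mathrm E(x_i\mid\mathcal G)-w_i\theta_l/\sigma^2\|\le Ce^{C|w_i|}\sqrt{p_l}\,\|\theta_l\|^2.
$$
Since $|w_i-\varepsilon_i|\le\varrho$, (S4) follows.

Suppose instead that $\varrho>1$. We have $\|\mathrm E(x_i\mid\mathcal G)\|\le C\sqrt{p_l}\,t_i$. By (S3), the left side of (S4) is at most $Cp_l\|\theta_l\|^2\le Cp_l\|\theta_l\|^2\varrho^2$, which again gives (S4).

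By the Cauchy–Schwarz inequality and (S1),
$$
\sum_l\mathrm E\big\|\mathrm E(z_l\mid\mathcal G)-\theta_l\,a^T\varepsilon/\sigma^2\big\|^2\le Cn\sum_lp_l^2\mu_l\le Cb^3=o(n).
$$
By (S2), replacing $a^T\varepsilon/\sigma^2$ by $\sqrt{n/\tau}$ adds $o(n)\sum_l\sqrt{\mu_l}=o(n)$.

**Step 2: the fluctuation.** Given $\mathcal G$, couple $x_i$ with $x_i'\sim\nu$, independently over $i$, so that they differ with probability $t_i$. By (S1)–(S3),
$$
\mathrm E\Big\|z_l-\mathrm E(z_l\mid\mathcal G)-\sum_ia_ix_i'\Big\|^2\le Cp_l\,\mathrm E\sum_ia_i^2t_i\le Cp_l\Big\{(b/p)^{1/4}\log^2n+\mathrm E\sum_{i\in J}a_i^2\Big\}=o(p_l).
$$

It remains to compare $\sum_ia_ix_i'$ with a standard normal vector. Convolving a 1-Lipschitz function with $N(0,\eta^2I)$ changes it by at most $\eta\sqrt{p_l}$. The smoothed function has third directional derivatives bounded by $C\eta^{-2}$. Replace the $x_i'$ with $i\notin J$ by standard normal vectors one at a time, and bound the other terms in $L^2$. The conditional Wasserstein distance $W_1$ from $N(0,I)$ is then at most
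$$
\sqrt{p_l}\,\Big\{2\eta+\frac{Cb\log n}{\eta^2\sqrt n}+2\Big(\sum_{i\in J}a_i^2\Big)^{1/2}\Big\}.
$$
This has expectation $o(\sqrt{p_l})$ if $\eta\to0$ slowly.

Both vectors have fourth moment $O(p_l^2)$. By Hölder's inequality, the optimal coupling satisfies $\mathrm E\|\sum_ia_ix_i'-g_l\|^2=o(p_l)$, where $g_l$ is standard normal given $\mathcal G$. Summing over $l$ proves Theorem 1. ∎

**A consequence.** Put $\vartheta_l=\sqrt{n/\tau}\,\theta_l$, and let $\mathrm E'$ integrate over an independent copy $\vartheta_l'$. The log ratio of the working posterior to the prior in block $l$ is
$$
f_l(\vartheta_l,z_l)=-\tfrac12\|z_l-\vartheta_l\|^2-\log\mathrm E'e^{-\|z_l-\vartheta_l'\|^2/2}.
$$
Its gradient in $z_l$ is $\vartheta_l-\langle\vartheta_l'\rangle$, where $\langle\cdot\rangle$ denotes the working posterior average. The posterior weight decreases with $\|\vartheta_l'-z_l\|$, so
$$
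\langle\|\vartheta_l'-z_l\|^2\rangle\le\mathrm E'\|\vartheta_l'-z_l\|^2.\tag{S5}
$$
The gradient therefore has norm at most $\|\vartheta_l\|+2\|z_l\|+(\mathrm E\|\vartheta_l\|^2)^{1/2}$. Theorem 1 and the Cauchy–Schwarz inequality now give
$$
\sum_l\mathrm Ef_l(\vartheta_l,z_l)=\sum_l\mathrm Ef_l(\vartheta_l,\vartheta_l+g_l)+o(n)=I(\theta;\zeta_{n/\tau})+o(n).\tag{S6}
$$

## S.2 Theorem 2 (optimal release)

We bound $I(\theta;X,y)$ from above in Lemma S1. We then bound its released part from below by (S6), and its unreleased part from below in Lemma S5. The bounds match. From here on, $x_i$ denotes a full row of $X$.

Let $D_{i,\lambda}$ consist of the first $i$ training records and an independent draw $\zeta_\lambda$. Write $J_i(\lambda)=I(\theta;D_{i,\lambda})$ and $m_i(\lambda)=R^*(D_{i,\lambda})$. By (G1), $J_i'=m_i/2$, and $m_i$ is nonincreasing and bounded. The Gaussian maximum entropy bound gives
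$$
0\le J_{i+1}(\lambda)-J_i(\lambda)\le\tfrac12\log\{1+m_i(\lambda)/\sigma^2\}.\tag{S7}
$$
The first lemma is an interpolation bound of the kind proved by Korada and Macris (2010). We derive it from the one-record increments studied by Reeves and Pfister (2019).

**Lemma S1.** *For every $\tau>0$,*
$$
I(\theta;X,y)\le I(\theta;\zeta_{n/\tau})+n\,\ell(\sigma^2/\tau)+O(\sqrt n).
$$

*Proof.* By concavity of the logarithm, the right side of (S7) is at most $\ell(\sigma^2/\tau)+m_i(\lambda)/(2\tau)$. Also $J_i(\lambda+1/\tau)-J_i(\lambda)\ge m_i(\lambda+1/\tau)/(2\tau)$. Hence
$$
J_{i+1}(\lambda)\le J_i(\lambda+1/\tau)+\ell(\sigma^2/\tau)+\frac{m_i(\lambda)-m_i(\lambda+1/\tau)}{2\tau}.
$$
Take $\lambda=\lambda_0+(n-1-i)/\tau$, sum over $0\le i<n$, and average over $\lambda_0\in[0,\sqrt n]$. By monotonicity, the last term has average $O(n^{-1/2})$ for each $i$. Finally, $J_n(0)\le J_n(\lambda_0)$ and $J_0(\lambda_0+n/\tau)\le J_0(n/\tau)+C\sqrt n$. ∎

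**Lemma S2.** *Let $D=D_{n,\lambda}$ with $\lambda\le n$, and let $\xi$ be $X\theta$ or $\sqrt n\,\theta$. With independent noise $g'$, put*
$$
e(t)=n^{-1}\mathrm E\|\xi-\mathrm E(\xi\mid D,\sqrt t\,\xi+g')\|^2.
$$
*Then, for $0<\delta\le1$,*
$$
\mathrm E\big|n^{-1}\|\xi-\mathrm E(\xi\mid D)\|^2-e(0)\big|\le C\{e(0)-e(\delta)\}^{1/2}+C\delta^{-1}\sqrt{b/n}.
$$

*Proof.* Let $F=\log\{dP(\theta\mid D)/d\pi\}$, evaluated at the true $\theta$. We first show that $\mathrm{Var}\,F\le Cnb$. Apply the Efron–Stein inequality to the independent inputs $(x_i,\varepsilon_i)$ and $(\theta_l,g_l)$, where $g$ is now the noise in $\zeta_\lambda$. For each input, we compare $F$ with a function that does not involve it. We use that $\mathrm Ee^{-V}\le1$ implies $\mathrm EV_-^2\le2$.

For record $i$, let $F_i$ be the same log density with that record omitted. Then $\mathrm Ee^{-(F-F_i)}\le1$, and Jensen's inequality gives
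$$
F-F_i\le\mathrm E'(y_i-x_i^T\theta')^2/(2\sigma^2).
$$
Here $\theta'$ is drawn from the posterior without record $i$. It has marginal law $\pi$ and is independent of $x_i$, so $\mathrm E(F-F_i)^2\le C$.

For block $l$, the function $\log\{dP(\theta_{-l}\mid D,\theta_l)/d\pi_{-l}\}$ does not involve $(\theta_l,g_l)$. It differs from $F$ by $j=\log\{dP(\theta_l\mid D)/d\pi_l\}$. Put $j^+=\log\{dP(\theta_l\mid D,\theta_{-l})/d\pi_l\}$. Then $\mathrm Ee^{-j}\le1$ and $\mathrm Ee^{j-j^+}\le1$. With $u=\theta_l-\theta_l'$ and $\theta_l'\sim\pi_l$, Jensen's inequality gives
$$
j^+\le\mathrm E'\Big\{\frac{\|X_lu\|^2}{2\sigma^2}+\frac{\varepsilon^TX_lu}{\sigma^2}+\frac\lambda2\|u\|^2+\sqrt\lambda\,g_l^Tu\Big\}.
$$
It follows that $\mathrm Ej^2\le C(1+n^2\mu_l)$. Summing over all inputs and using (S1) proves $\mathrm{Var}\,F\le Cnb$.

Now observe $Y_t=t\xi+B_t$ up to time $\delta$. This amounts to increasing $\sigma^{-2}$ by $\delta$, or $\lambda$ by $n\delta$. The new log density $F^\delta$ therefore obeys the same variance bound.

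The difference $F^\delta-F$ is the quantity in (G2), whose stochastic integral has variance at most $Cn\delta$. Hence $(n\delta)^{-1}\int_0^\delta\|\xi-\hat\xi_t\|^2dt$ has standard deviation at most $C\delta^{-1}\sqrt{b/n}$. Since $\mathrm E\|\hat\xi_t-\hat\xi_0\|^2=n\{e(0)-e(t)\}$, its $L^1$ distance from $n^{-1}\|\xi-\hat\xi_0\|^2$ is at most $C\{e(0)-e(\delta)\}^{1/2}$. ∎

For model (1) with noise variance $s$, define the in-sample error
$$
v_n(s)=n^{-1}\mathrm E\|X\theta-\mathrm E(X\theta\mid X,y)\|^2.
$$
It is nondecreasing in $s$, and a linear estimator shows that $v_n(s)\le Cs/(C+s)$. It suffices to prove Theorem 2 along a further subsequence of any given subsequence. By Helly's theorem, we may thus assume that $v_n(s)\to v(s)$ for every $s$.

In Lemmas S3 and S5 we assume that $v(\cdot)$ is continuous at $\sigma^2$. This is verified at the end of the section. Write $v=v(\sigma^2)$ and $\tau_v=\sigma^4/(\sigma^2-v)$.

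**Lemma S3.** *The residuals in iii) are efficient, and efficient residuals satisfy Condition 4 with $\tau=\tau_v$. If $\lambda=o(n)$, then*
$$
n^{-1}\mathrm E\|X\theta-\mathrm E(X\theta\mid D_{n,\lambda})\|^2\to v.
$$

*Proof.* Let $y_\gamma$ be the response at noise precision $\gamma$, and let $\mathcal H\subset\mathcal H'$ be information that does not involve the noise. Consider the errors in estimating $X\theta$ from the response together with $\mathcal H$ or with $\mathcal H'$. By (G1), their difference, integrated over precisions in $[0,\gamma]$, equals $2I(\mathcal H';y_\gamma\mid\mathcal H)$. We apply this twice, using
$$
I(X_c;y_\gamma\mid X_{-c})\le\tfrac12n\gamma\,\mathrm E\|\theta_c\|^2=o(n),\qquad I(\zeta_\lambda;y_\gamma\mid X)\le C\lambda=o(n).
$$
The errors are monotone in the precision, and $v(\cdot)$ is continuous at $\sigma^2$. Hence removing $X_c$, or adding $\zeta_\lambda$, changes the normalized error at $\sigma^2$ by $o(1)$. This proves the last claim.

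It also shows that $\mathrm E\|\mathrm E(\varepsilon\mid X_{-c},y)-\mathrm E(\varepsilon\mid X,y)\|^2=o(n)$, uniformly in $c$. The residual in iii) differs from $\mathrm E(\varepsilon\mid X_{-c},y)$ by $\mathrm E(X_c\theta_c\mid X_{-c},y)$, whose mean squared norm is $o(n)$ by (S1). It is therefore efficient.

Let $r=\mathrm E(\varepsilon\mid X,y)$, so that $\mathrm E\|r\|_4^4\le3\sigma^4n$ and $r-\varepsilon=X\theta-\mathrm E(X\theta\mid X,y)$. Apply Lemma S2 with $\lambda=0$, letting $n\to\infty$ and then $\delta\to0$. This gives $\|r-\varepsilon\|^2/n\to v$ in $L^1$. The identities
$$
\|r\|^2=\mathrm E(\|\varepsilon\|^2-\|r-\varepsilon\|^2\mid X,y),\qquad 2r^T\varepsilon=\|r\|^2+\|\varepsilon\|^2-\|r-\varepsilon\|^2
$$
now give Condition 4 with $\alpha=\alpha'=\sigma^2-v$. ∎

The next lemma shows that a genotype vector is essentially no more likely than a Gaussian vector to have a small projection on a subspace spread over many blocks.

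**Lemma S4.** *Fix $t>0$ and $\eta\in(0,1)$. Let $U\in\mathbb R^{p\times k}$ have orthonormal columns and row blocks $U_l$. For a row $x$ of $X$,*
$$
\log\mathrm Ee^{-t\|U^Tx\|^2/2}\le-\frac k2\log\{1+(1-\eta)t\}+C_{t,\eta}\Big(1+b\sum_l\|U_l\|_F^4\Big).
$$

*Proof.* Let $\phi_l$ be the characteristic function of block $l$, and let $g\sim N(0,I_k)$. Independence of the blocks gives
$$
\mathrm Ee^{-t\|U^Tx\|^2/2}=\mathrm E\prod_l\phi_l(\sqrt t\,U_lg).
$$
We have $|\phi_l(u)-1+\|u\|^2/2|\le C\sqrt b\,\|u\|^3$. Thus $|\phi_l(u)|\le e^{-(1-\eta)\|u\|^2/2}$ for $\|u\|\le c_\eta/\sqrt b$, while $|\phi_l|\le1$ everywhere.

Put $t'=(1-\eta)t$. Use $\sum_l\|U_lg\|^2=\|g\|^2$ and rescale $g$ by $\sqrt{1+t'}$. The expectation is then at most
$$
(1+t')^{-k/2}\,\mathrm E\exp\Big[\frac{t'}{2(1+t')}\sum_l\|U_lg\|^2\,\mathbf 1\{\|U_lg\|>\varrho\}\Big],\qquad \varrho=c_{t,\eta}/\sqrt b.
$$
Choose $\delta\in(0,1)$ with $q:=t'/\{(1+t')(1-\delta)^2\}<1$. The exponent is at most $qG^2/2$, where
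$$
G^2=\sum_l(\|U_lg\|-\delta\varrho)_+^2.
$$
The function $G$ is 1-Lipschitz in $g$, so $P(G>\mathrm EG+s)\le e^{-s^2/2}$. Because $q<1$, this implies $\log\mathrm Ee^{qG^2/2}\le C_q(1+\mathrm EG^2)$.

Finally, $(s-a)_+\le s^2/(4a)$ and $\mathrm E\|U_lg\|^4\le3\|U_l\|_F^4$. Hence $\mathrm EG^2\le C_{t,\eta}\,b\sum_l\|U_l\|_F^4$. ∎

**Lemma S5.** *Every summary-level release satisfies*
$$
I(\theta;X,y\mid M)\ge n\,\ell(\sigma^2/\tau_v)-o(n).
$$

*Proof.* Put $\kappa=\sigma^2/\tau_v=1-v/\sigma^2$. We may assume $v>0$, since otherwise $\ell(\kappa)=0$. By (4), there are integers $k\to\infty$ with
$$
kb^2/n\to0,\qquad I(X;M)=o(nk).
$$

**Step 1: a small perturbation.** Let $T\to0$ so slowly that $k/(nT)\to0$ and $T^{-2}\sqrt{b/n}\to0$. Write $\Gamma_\lambda=\mathrm{Cov}(\theta\mid D_{n,\lambda})$. By (G1), monotonicity and (S7), the nonnegative quantities
$$
k\,\mathrm E\,\mathrm{tr}\,\Gamma_\lambda^2,\qquad m_n(\lambda)-m_n(\lambda+nT^2),\qquad m_{n-1}(\lambda)-m_n(\lambda)
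$$
have averages over $\lambda\in[0,nT]$ at most $Ck/(nT)$, $CT$ and $C/(nT)$, respectively. Choose $\lambda$ so that all three tend to zero.

Put $D=D_{n,\lambda}$, $\hat\theta=\mathrm E(\theta\mid D)$ and $m=m_n(\lambda)$. Lemma S2 with $\delta=T^2$ gives
$$
\mathrm E\big|\|\theta-\hat\theta\|^2-m\big|\to0.\tag{S8}
$$
By Lemma S3, $v':=n^{-1}\mathrm E\|X(\theta-\hat\theta)\|^2\to v$.

By exchangeability, $v'$ is the error in estimating $x_n^T\theta$ from $D$. One estimator is the best linear combination of $y_n$ and $x_n^T\mathrm E(\theta\mid D_{n-1,\lambda})$. Its error shows that $1/v'\ge1/m_{n-1}(\lambda)+1/\sigma^2$. Consequently $m$ is bounded away from zero, and
$$
v'/m\le\kappa+o(1).\tag{S9}
$$

**Step 2: posterior draws.** Let $\Theta=[\theta^0,\ldots,\theta^k]$ consist of independent posterior draws given $D$, taken independently of $M$ given $D$. Each $(\theta^a,D,M)$ has the law of $(\theta,D,M)$. Conditional independence of the draws gives
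$$
I(X;\Theta)\le I(X;M)+I(D;\Theta\mid M)\le I(X;M)+(k+1)\{I(\theta;X,y\mid M)+C\lambda\}.\tag{S10}
$$
It remains to bound $I(X;\Theta)$ from below.

**Step 3: a subspace determined by the draws.** Let $V\in\mathbb R^{(k+1)\times k}$ have orthonormal columns orthogonal to the vector of ones, and put $A=\Theta V$. Then $A=\Delta V$, where $\Delta$ has columns $\theta^a-\hat\theta$. These columns are independent and centered given $D$, so $\mathrm E\|XA\|_F^2=nkv'$.

The diagonal of $\Delta^T\Delta$ is controlled by (S8), and each off-diagonal entry has second moment $\mathrm E\,\mathrm{tr}\,\Gamma_\lambda^2$. In nuclear norm, therefore,
$$
\mathrm E\|A^TA-mI_k\|_*\le o(k)+(k+1)^{3/2}(\mathrm E\,\mathrm{tr}\,\Gamma_\lambda^2)^{1/2}=o(k).
$$

Fix $\eta\in(0,1)$. Let $U$ collect the left singular vectors of $A$ whose squared singular values are at least $(1-\eta)m$. It is a function of $\Theta$, and its expected number of columns is $k-o(k)$. Since $UU^T\preceq AA^T/\{(1-\eta)m\}$, inequality (S9) gives
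$$
\mathrm E\|XU\|_F^2\le nk\,\frac{\kappa+o(1)}{1-\eta}.
$$
The same matrix inequality gives $\|U_l\|_F^2\le C\sum_a\|\theta_l^a\|^2$. By (S1),
$$
b\sum_l\mathrm E\|U_l\|_F^4\le Cbk^2\sum_l\mu_l\le Ck^2b^2/p=o(k).
$$

**Step 4: the information in that subspace.** Let $X'$ be an independent copy of $X$, and put $t=1/\kappa-1$. The Donsker–Varadhan inequality gives
$$
I(X;\Theta)\ge-\frac t2\,\mathrm E\|XU\|_F^2-\mathrm E\log\mathrm E_{X'}e^{-t\|X'U\|_F^2/2}.
$$
Applying Lemma S4 to each of the $n$ rows of $X'$ yields
$$
\frac{I(X;\Theta)}{nk}\ge\frac12\log\{1+(1-\eta)t\}-\frac{t\kappa}{2(1-\eta)}-o(1).
$$
As $\eta\to0$, the first two terms tend to $\ell(\kappa)$. Substitution in (S10) proves the lemma. ∎

**Completion of the proof.** Let $z$ be formed from efficient residuals. Define $Q$ as in (6), with $\tau_v$ in place of $\tau_*$, and set
$$
\mathcal K=\mathrm E\,\mathrm{KL}\{P(\theta\in\cdot\mid z,M)\,\|\,Q(\cdot\mid z)\}.
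$$
The definition of $f_l$ and the chain rule give
$$
I(\theta;z,M)=\mathcal K+\sum_l\mathrm Ef_l,\qquad I(\theta;X,y)=I(\theta;z,M)+I(\theta;X,y\mid z,M).
$$
Now apply Lemma S3, (S6), Lemma S5 for the release $(z,M)$, and Lemma S1. We obtain
$$
\mathcal K+n\,\Phi(\tau_v)-o(n)\ \le\ I(\theta;X,y)\ \le\ n\min_\tau\Phi(\tau)+o(n).\tag{S11}
$$
Since $\mathcal K\ge0$, it follows that $\tau_v$ minimizes $\Phi$ and that $\mathcal K=o(n)$.

We can now verify the continuity assumption. The argument above did not use uniqueness of the minimizer. It therefore applies, with residuals iii) and empty $M$, at every noise variance $s$ at which $v(\cdot)$ is continuous. At each such $s$, the number $s^2/\{s-v(s)\}$ minimizes $\mathcal I(\tau)+\ell(s/\tau)$.

These $s$ are dense, and the objective is jointly continuous in $(s,\tau)$. Letting $s$ approach $\sigma^2$ from either side shows that both numbers $\sigma^4/\{\sigma^2-v(\sigma^2\pm)\}$ minimize $\Phi$. By Condition 3, $v(\cdot)$ is continuous at $\sigma^2$ and $\tau_v=\tau_*$.

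Lemma S3 now gives the claims about residuals, and (S11) gives (c). The identity $I(\theta;z,M)=\mathcal K+\sum_l\mathrm Ef_l$, used also with empty $M$, gives (b).

For (a), generate $S$ from $\theta$ by its conditional law under both $P_{z,M}\otimes P_{\theta\mid z,M}$ and $P_{z,M}\otimes Q_{\theta\mid z}$. The divergence between the two joint laws remains $\mathcal K$. Their conditional laws of $\theta$ given $(z,M,S)$ are the two posteriors in (a). By the chain rule, the expected divergence between these is at most $\mathcal K$, whatever $S$ is. ∎

## S.3 Theorem 3 and Corollary 1 (prediction)

**Part (a).** By (G1),
$$
\int_0^\lambda\{R^*(z,S,\zeta_s)-R^*(z,M,S,\zeta_s)\}\,ds=2I(M;\zeta_\lambda\mid z,S)\le2I(\theta;M\mid z,S)\le2\mathcal K.
$$
The integrand is at least $R^*(z,S,\zeta_\lambda)-R^*(z,M,S)$. Take $\lambda=\{n(\mathcal K+1)\}^{1/2}$.

**Part (b), log-concave case.** The working posterior of $\theta$ is $(n/\tau_*)$-strongly log-concave. For such a law, $W_2^2(P,Q)\le2\tau_*\mathrm{KL}(P\|Q)/n$ for every $P$ (Otto and Villani, 2000). By Theorem 2(a), the exact and working posterior means differ by $o(1)$ in $L^2$. This proves the first claim.

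For block-wise $S$, the Jacobian of the working posterior mean of $\vartheta_l$ with respect to $z_l$ is a posterior covariance. Strong log-concavity bounds it by the identity. Theorem 1 then allows us to replace $z_l$ by $\vartheta_l+g_l$, which gives the risk $\Psi_S(\tau_*)+o(1)$.

**Part (b), bounded blocks.** Here $K\asymp n$ and $Q$ is a product over blocks. The sum of the divergences between block marginals is at most the joint divergence. Choose a block $L$ uniformly at random. By Pinsker's inequality, the total variation distance $t_L$ between its exact and working posteriors tends to zero in probability.

The two posterior means of $\vartheta_L$ differ by at most
$$
\{2t_L(\mathrm E_P\|\vartheta_L\|^2+\mathrm E_Q\|\vartheta_L\|^2)\}^{1/2}.
$$
By (S1), $\mathrm E\|\vartheta_L\|^4\le C$. By Theorem 1, $\|z_L\|^2$ is uniformly integrable. Inequality (S5), applied given $S$, shows that both posterior second moments are uniformly integrable. The means therefore differ by $o(1)$ in $L^2$, which proves the first claim.

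Inequality (S5) also bounds the Jacobian of the working mean by $C\{\|z_L\|^2+\mathrm E(\|\vartheta_L\|^2\mid S)\}$. Replacing $z_L$ by $\vartheta_L+g_L$ thus changes that mean by $o(1)$ in probability, and in $L^2$ by uniform integrability. This gives the risk $\Psi_S(\tau_*)+o(1)$.

**Part (c).** First let $S$ be empty. Take $M$ to be $\mathrm E(\beta\mid X,y)$, with coordinates truncated to $[-n,n]$ and rounded to multiples of $1/n$. This release is summary-level, and $R^*(z,M)=R^*(X,y)+o(1)$. By (b), $R^*(X,y)=\Psi_\emptyset(\tau_*)+o(1)$.

As a function of $1/\tau$, $\Phi$ is the sum of the concave function $\mathcal I$ and a smooth function. At an interior minimum, $\mathcal I$ must therefore be differentiable, with derivative $(\tau_*-\sigma^2)/2$. By (G1) and the convergence of derivatives of concave functions, $\Psi_\emptyset(\tau_*)\to\tau_*-\sigma^2$.

For general block-wise $S$, we apply this result conditionally on $S$. The blocks remain independent. By Markov's inequality, Condition 2 holds with a constant $C'$ except on an event of probability at most $C/C'$.

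The normalized information in (2), given the value of $S$, is a sum of independent terms. The $l$th term lies between $0$ and $\mathrm E(\|\theta_l\|^2\mid S_l)/(2\tau)$. By (S1) the sum has vanishing variance, and it is monotone in $\tau$. It thus converges locally uniformly in probability to its limit.

Hence the conditional Bayes risks from $(X,y)$ and from $\zeta_{n/\tau_S}$ both tend to $\tau_S-\sigma^2$ in probability. They are bounded in $L^2$, so their expectations converge as well. ∎

**Corollary 1.** First suppose that the effects are Gaussian. Then
$$
\mathcal I(\tau)=\frac\omega2\int\log\Big(1+\frac{h^2t}{\omega\tau}\Big)dH(t),
$$
and (8) is the stationarity equation of $\Phi$. After division by $\tau$, its right side is strictly decreasing. The root is therefore unique, and $\tau_*=\tau_R$. Optimally tuned ridge regression is the posterior mean, so its risk tends to $\tau_R-\sigma^2$ by Theorem 3(c).

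Put $r=\{I_n+h^2XX^T/(p\sigma^2)\}^{-1}y$, which equals $\mathrm E(\varepsilon\mid X,y)$. The residual in ii) equals $\mathrm E(\varepsilon\mid X,y,\beta_c)$ plus a contraction of $X_c\beta_c$. By orthogonality,
$$
\mathrm E\|r^{(l)}-r\|^2=\mathrm E\|r^{(l)}-\varepsilon\|^2-\mathrm E\|r-\varepsilon\|^2\le\mathrm E\|X_c\beta_c\|^2=o(n).
$$
These residuals are thus efficient, and Condition 4 holds with $\tau=\tau_R$. Here $X$ is on its original scale.

For general effects, keep the same formula for $r$. The ridge risk, the quantities $\mathrm E\|r^{(l)}-r\|^2$, and the conditional means of $\|r\|^2$ and $r^T\varepsilon$ given $X$ depend only on the first two moments of $\beta$.

Given $X$, both $r$ and $\varepsilon$ are linear images of a vector of independent standardized variables with bounded fourth moments. The two maps have operator norm at most $\sigma$. Hence the conditional variances of $\|r\|^2$ and $r^T\varepsilon$ are $O(n)$, and $\mathrm E\|r\|_4^4\le Cn$.

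Condition 4 therefore holds again with $\tau=\tau_R$. By Theorem 1, the risk of the linear estimator $\hat\beta$ converges to its risk under (2). This is the integral in (8), which equals $\tau_R-\sigma^2$. ∎
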